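# A SHORT PROOF OF BARAM'S CONVERGENCE THEOREM FOR THE IDENTIFICATION OF STATIONARY LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The identification of a Gaussian linear system in steady state is considered, over a finite model set which need not contain it. Baram's theorem assumes positive definite prediction covariances, ergodic residuals, and a unique model closest to the system in the information sense. It asserts that the maximum likelihood, maximum *a posteriori* probability and least squares estimates converge to that model almost everywhere, and the last also in the mean square. A short proof is given under the same assumptions. The likelihoods, suitably scaled, are summed over time, and one inequality between consecutive partial sums shows that the series converge. No ergodic theorem, maximal inequality or martingale is used. The only limit theorem needed is dominated convergence.

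## CHAPTER I

## INTRODUCTION

When a model must be chosen from a finite list, there is usually no reason to believe that any entry is correct. One would still like the choice to settle, as data accumulate, on the best entry. For stationary Gaussian linear systems this is the content of Theorem 5.2 of Baram [1976], the central convergence result of that thesis.

The theorem amounts to showing that certain likelihood ratios tend to zero. The customary method is to take logarithms, form time averages, and find their limits by the ergodic theorem. We show instead that a series converges, so that its terms must tend to zero. The series satisfies a one-step recursion, and its convergence can be read off from that recursion in a few lines.

### 1.1 Historical Review

Bayesian estimates under an incorrect model were studied for independent observations by Berk [1966] and Liporace [1971]. Baram [1976] treated stationary linear systems (see also Baram and Sandell [1978]), quoting the ergodic theorem of Birkhoff [1931] for the essential step. Chatzikiriakos and Iannelli [2026] have obtained finite-sample bounds for a related problem in which the state is observed.

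A complete proof along Baram's lines must therefore include a proof of the ergodic theorem. Short ones were given by Keane and Petersen [2006] and Chin [2022]. The shortest known to us is that of Fitzsimmons [2021], which starts from a reduction of Curien [2021] and records a similar argument ascribed to Delyon. It takes expectations in a recursion for the running minimum of partial sums, a device going back to Garsia [1965].

That argument is the closest predecessor of ours. We keep Garsia's device and the concluding zero-one law, and replace the running extremum by a sum of exponentials. Such sums are known as perpetuities. Their recursion is classical, and so is the statement of Lemma 3.1 below, which is ordinarily deduced from the law of large numbers or the ergodic theorem (Vervaat [1979], Brandt [1986]). Our contribution is the direct proof of that lemma, which we have not found in the literature, and its use here. Comparing numerator and denominator separately with a deterministic exponential is a familiar step in Bayesian consistency proofs (e.g. Schwartz [1965]).

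### 1.2 Organization and Results

Chapter II states the problem and the standing conditions. The whole proof is in sections 3.1 and 3.2, where Theorem 3.1 is Baram's Theorem 5.2 with its hypotheses unchanged. Section 3.3 identifies the limit as the closest model and derives consistency when the true model is in the set and is distinguishable from the others. Section 3.4 compares the proof with earlier ones. Baram's separate results on non-stationary observations are not treated.

## CHAPTER II

## PRELIMINARIES: MODELS, ESTIMATES AND ERGODICITY

This chapter contains definitions only. Probabilities, expectations and the abbreviation a.e. always refer to the true measure $P$.

### 2.1 Models and Densities

The observations $z_n\in\mathbb R^\ell$ are generated by

$$x_{n+1}=F_*x_n+G_*w_n,\qquad z_n=H_*x_n+v_n, \tag{2.1}$$

where the initial state and the white noises $(w_n)$, $(v_n)$ are independent, Gaussian and of zero mean. The noise covariances are $Q_*$ and $R_*$. The candidate models are

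$$(F_j,G_j,H_j,Q_j,R_j),\qquad j\in K=\{0,\dots,p\},$$

and we write $K'=K\cup\{*\}$. As in Baram [1976, Chapter V], the system and all predictors are in steady state.

For $j\in K'$, let $\hat z_{j,n}$ be the one-step least squares prediction of $z_n$ from the past according to model $j$. Let $e_{j,n}=z_n-\hat z_{j,n}$ be the residual, and let $\Sigma_j$ be the steady-state covariance which model $j$ assigns to it. We assume

**(c2.1)** For each $j\in K'$, $\Sigma_j$ exists and is finite and positive definite.

The conditional density of $z_n$ and the likelihood of $Z^n=(z_1,\dots,z_n)$ under model $j$ are then

$$g_{j,n}=\big[(2\pi)^\ell\det\Sigma_j\big]^{-1/2}\exp\Big\{-\tfrac12e_{j,n}^T\Sigma_j^{-1}e_{j,n}\Big\},\qquad f_j(Z^n)=g_{j,1}\cdots g_{j,n}. \tag{2.2}$$

### 2.2 Estimates

Given prior probabilities $\pi_j>0$, $j\in K$, the *a posteriori* probabilities are

$$\pi(j\mid Z^n)=\frac{\pi_jf_j(Z^n)}{\sum_{i\in K}\pi_if_i(Z^n)}. \tag{2.3}$$

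A maximum likelihood (ML) estimate is any $j\in K$ maximizing $f_j(Z^n)$. A maximum *a posteriori* probability (MAP) estimate is any $j\in K$ maximizing $\pi(j\mid Z^n)$. If model $j$ has parameter vector $s_j$, the least squares (LS) estimate is

$$\hat s_n=\sum_{j\in K}s_j\,\pi(j\mid Z^n).$$

### 2.3 Ergodicity and Information

A stationary sequence $(y_n)_{n\ge1}$ is ergodic if it lies with probability zero or one in each measurable, shift-invariant set of sequences. It is immediate that $(\varphi(y_n))$ is then stationary and ergodic for any measurable $\varphi$. We assume

**(c2.2)** For each $j\in K'$, the sequence $(e_{j,n})$ is stationary and ergodic.

Conditions (c2.1) and (c2.2) are Baram's (c5.1) and (c5.2). Neither stability of the models nor joint ergodicity of different residual sequences is assumed.

The residuals are Gaussian, so $\Gamma_j=E\,e_{j,n}e_{j,n}^T$ is finite and $\log g_{j,n}$ is integrable. By (2.2),

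$$E\log g_{j,n}=-\tfrac12(\ell\log2\pi+L_j),\qquad L_j\equiv\log\det\Sigma_j+\operatorname{tr}\Sigma_j^{-1}\Gamma_j. \tag{2.4}$$

Baram's information distance between two models is

$$d(i;j)\equiv\big|E\log(g_{i,n}/g_{j,n})\big|=\tfrac12|L_i-L_j|. \tag{2.5}$$

## CHAPTER III

## CONVERGENCE ON A FINITE SET OF MODELS

We first show that a series of products converges. Applying this to the best model and to each competitor gives the convergence of all three estimates.

### 3.1 A Series of Products

**Lemma 3.1**

Let $(y_n)$ be a stationary ergodic sequence of positive random variables, with $\log y_1$ integrable and $E\log y_1<0$. Then

$$A\equiv y_1+y_1y_2+y_1y_2y_3+\cdots<\infty\quad\text{a.e.}$$

**Proof**

Let $A_n$ be the sum of the first $n$ terms, and let a prime denote the same quantity formed from $y_2,y_3,\dots$. Then

$$A_n\le A_{n+1}=y_1(1+A_n')=y_1A_n'\Big(1+\frac1{A_n'}\Big). \tag{3.1}$$

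Take logarithms and expectations. All terms are integrable, since $y_1\le A_n\le n\prod_{m\le n}\max(1,y_m)$. By stationarity $A_n'$ has the law of $A_n$, so $E\log A_n$ cancels, leaving

$$E\log\Big(1+\frac1{A_n}\Big)\ \ge\ -E\log y_1\ >\ 0\qquad\text{for all }n. \tag{3.2}$$

If $A=\infty$ a.e., the left side would tend to zero by dominated convergence, with the integrable bound $\log(1+1/y_1)$. Hence $P(A<\infty)>0$. Since $A=y_1(1+A')$, the event $\{A<\infty\}$ is shift-invariant, so its probability is one. ■

### 3.2 Convergence of the Estimates

The remaining hypothesis is Baram's (c5.3):

**(c3.1)** There is a $k\in K$ such that $L_k<L_j$ for all $j\in K$, $j\ne k$.

**Theorem 3.1** (Baram [1976], Theorem 5.2)

Let (c2.1), (c2.2) and (c3.1) hold. Then, a.e., the ML and MAP estimates equal $k$ for all sufficiently large $n$. The LS estimate converges to $s_k$ a.e. and in the mean square.

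**Proof**

Fix $j\in K$, $j\neq k$. By (2.4) and (c3.1) there is a constant $c>0$ with

$$E\log g_{j,1}<\log c<E\log g_{k,1}.$$

Lemma 3.1 applies to $y_n=g_{j,n}/c$, which is a fixed function of $e_{j,n}$, and to $y_n=c/g_{k,n}$, which is a fixed function of $e_{k,n}$. The terms of both series therefore tend to zero, and so does their product:

$$\frac{f_j(Z^n)}{f_k(Z^n)}=\frac{f_j(Z^n)}{c^n}\cdot\frac{c^n}{f_k(Z^n)}\longrightarrow0\quad\text{a.e.} \tag{3.3}$$

Since $K$ is finite, (3.3) shows that $k$ is eventually the only maximizer of the likelihood. By (2.3) it also gives $\pi(k\mid Z^n)\to1$ a.e., so $k$ is eventually the only MAP estimate. Finally,

$$|\hat s_n-s_k|\le\big(1-\pi(k\mid Z^n)\big)\max_{j\in K}|s_j-s_k|.$$

The right side is bounded by a constant and tends to zero a.e., hence also in the mean square. ■

### 3.3 The Closest Model and Consistency

It remains to interpret the limit. This step is the usual information inequality, included for completeness.

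**Corollary 3.1**

Let (c2.1) and (c2.2) hold. Then (c3.1) holds if and only if $k$ is the unique minimizer of $d(*;j)$ over $K$. In particular, suppose that the true model is some $r\in K$ and that $L_j\ne L_r$ for all $j\in K$, $j\ne r$. Then the estimates converge to the true model in the senses of Theorem 3.1.

**Proof**

Given the past, $g_{*,n}$ is the true density of $z_n$ and $g_{j,n}$ is another probability density. Hence $E(g_{j,n}/g_{*,n})=1$. From (2.4) and $\log t\le t-1$,

$$\tfrac12(L_*-L_j)=E\log(g_{j,n}/g_{*,n})\le0.$$

Thus $d(*;j)=\tfrac12(L_j-L_*)$, which proves the first assertion. If $r$ is the true model, then $L_r=L_*\le L_j$ for all $j$, so the hypothesis gives (c3.1) with $k=r$. ■

Requiring this hypothesis for each possible true model $r\in K$ gives Baram's Theorem 5.3.

### 3.4 Comparison with Other Proofs

Baram's proof, completed by the argument of Fitzsimmons [2021], runs as follows.

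1. A recursion for the running minimum of partial sums, separated into positive and negative parts, bounds the sums from below with positive probability.
2. The zero-one law raises this probability to one.
3. The drift is perturbed and the perturbation is sent to zero, which turns the bound into a one-sided limit for time averages.
4. The sign is reversed to obtain the ergodic theorem.
5. The theorem is applied to the log likelihoods, and the averages are converted back into likelihood ratios.

In the present proof, (3.1) and (3.2) take the place of step 1, with ordinary addition instead of a minimum and no separation of cases. Step 2 is retained. Steps 3 to 5 reduce to the choice of $c$ and the single line (3.3). The reason is that a finite extremum shows only that products are bounded, and a further argument is needed to drive them to zero. A finite sum shows at once that they tend to zero.

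**Remarks**

1) The ergodic content of the theorem lies in Lemma 3.1, and is proved there in full. Indeed, applying the lemma to $y_n=\exp\{\pm(\xi_n-E\xi_1)-\varepsilon\}$ recovers Birkhoff's theorem for any integrable stationary ergodic sequence $(\xi_n)$. The simplification thus concerns complete proofs. It removes the one deep result quoted by Baram, and is a more modest saving over the Garsia-type route above. A reader who takes Birkhoff's theorem for granted will find Baram's deduction about as long as section 3.2.

2) In section 3.2 the Gaussian form of the densities serves only to compute (2.4). The same proof applies to any finite family of models for which each $(\log g_{j,n})$ is stationary, ergodic and integrable, and one model has strictly the largest mean.

## CHAPTER IV

## SUGGESTIONS FOR FURTHER RESEARCH

Stationarity enters (3.2) through the equality of $E\log A_n$ and $E\log A_n'$. It would be of interest to find conditions on time-varying systems under which their difference is small enough for the argument to survive, with a suitable substitute for the zero-one law. One may also ask whether (3.1), together with a mixing assumption, gives useful bounds on the time of the last identification error.
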